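# The Exact Asymptotic Cost of Not Stopping Early in Image Regression with Isotropic Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on factorized image differences, with a consistency term, converges to an interpolant. Its implicit penalty ranges from total variation (TV) to a quadratic energy as the initialization grows. We determine the limiting risk of this interpolant. Consider a $d$-dimensional grid with $p$ voxels, differences of order $m$, isotropic Gaussian predictors, noise variance $\sigma^2$, and a square-integrable true image. If $\max\{1,p^{1-2m/d}\}\log^3p\ll n\ll p$, the risk converges in probability to $\sigma^2(2m/d-1)_+$, simultaneously for all initialization sizes. In this regime, early stopping can therefore be omitted without losing consistency exactly when $d\ge2m$, which includes the borderline case of planar TV. More generally, we prove one asymptotic equation between training and test error for all even, separable, convex difference penalties of at most quadratic growth, at every training error up to $\sigma^2$. The main tool is a scaling law for the local Gaussian widths of variation balls.

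## 1 Introduction

In scalar-on-image regression, spatial structure is commonly imposed by penalizing local differences of the coefficient image (Wang & Zhu, 2017). Anonymous (2026) replaces the nonsmooth penalty by a factorization of the differences and a quadratic consistency term. That work proves risk bounds for early-stopped gradient descent. It also shows that gradient flow, run to convergence from a vanishing initialization, selects a minimum-variation interpolant. The risk of this interpolant is not analyzed. It is thus unclear how much of the method's accuracy comes from its implicit bias and how much from stopping early.

Earlier work on noisy interpolation falls into two groups. For Euclidean norms, spectral methods give precise answers (Bartlett et al., 2020; Cheng & Montanari, 2024). In particular, under a Gaussian-design ansatz, eigenvalues $i^{-a}$ with $a>1$ lead to test error $a\sigma^2$ (Mallinar et al., 2022), and Wang et al. (2024) describe the corresponding trade-off between training and test error for ridge regression. For other norms, there are general bounds (Koehler et al., 2021; Kur & Pathak, 2026) and sharp rates for coordinatewise $\ell_r$ norms (Wang et al., 2022; Donhauser et al., 2022). For non-Euclidean derivative penalties, Joshi et al. (2024) and Karhadkar et al. (2026) prove inconsistency in settings with point observations. To our knowledge, the limiting risk of TV interpolation under a Gaussian design is not known. We ask: *what does it cost to run the flow to convergence, and can a good initialization reduce that cost?*

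We answer both parts for isotropic Gaussian predictors, square-integrable images, and the sample sizes stated in the abstract. The limiting risk is
$$\sigma^2\left(\frac{2m}{d}-1\right)_+ .$$
It does not depend on the true image or on the initialization size, even if that size is chosen after seeing the data. For a quadratic penalty and $d<2m$, this is the spectral formula with $a=2m/d$. Our contribution is that the same value holds for TV, for higher-order variation, and throughout the transition between the rich and kernel regimes of Woodworth et al. (2020), where no spectral formula is available.

The proof first reduces the risk to a local Gaussian width, following Koehler et al. (2021) and Zhou et al. (2024). The new step determines how this width scales with its radius, without computing the width. For $d<2m$, we dilate an optimal image together with its noise and tile the result, in the spirit of stochastic homogenization (Dal Maso & Modica, 1986). For $d\ge2m$, we study the projection of noise onto a variation ball (cf. Chatterjee, 2014), using a Sobolev inequality and an equal-mass covering of the kind used by Rozenblum (1972). Appendix A collects auxiliary results, and Appendix B proves the main ones.

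## 2 Problem Setup and Difference Penalties

Fix a dimension $d\ge1$ and an order index $k\ge0$, and put
$$m=k+1,\qquad \kappa=\min\{1,d/(2m)\},\qquad \beta=1-\kappa .$$
Images are vectors indexed by $\Omega=\{1,\dots,q\}^d$, and $p=q^d$. The matrix $D=D_k$ stacks the unscaled forward differences $\Delta_1^m,\dots,\Delta_d^m$ whose stencils lie in $\Omega$. It has at most $dp$ rows, indexed by $e$.

We observe $y=Xb^\star+\varepsilon\in\mathbb R^n$. For the design and noise level $\sigma$ of Assumption 1 below, the risk, test error, and training error are
$$\mathcal R(b)=\frac{\|b-b^\star\|_2^2}{p},\qquad \mathrm{Test}(b)=\sigma^2+\mathcal R(b),\qquad \mathrm{Train}(b)=\frac{\|y-Xb\|_2^2}{n}.$$

Let $\mathcal C$ be the class of even convex functions $\psi:\mathbb R\to[0,\infty)$ that vanish exactly at zero and satisfy $\psi(tx)\le t^2\psi(x)$ for $t\ge1$. It contains $|x|^r$ for $1\le r\le2$ and the Huber functions. Write
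$$J_\psi(b)=\sum_e\psi((Db)_e).$$

We call $b$ **$\psi$-efficient** if $J_\psi(b)\le J_\psi(b')$ whenever $\mathrm{Train}(b')\le\mathrm{Train}(b)$. Every minimum-$J_\psi$ interpolant is $\psi$-efficient. So is every minimizer of $\mathrm{Train}+\lambda J_\psi$ with $\lambda>0$.

## 3 Gradient Flow Run to Convergence

The method of Anonymous (2026) writes the image as a polynomial background plus $D^\dagger w$, with $w=u^{\odot2}-v^{\odot2}$. It profiles out the background, adds $\frac\gamma2\|(I-DD^\dagger)w\|_2^2$ to the squared loss, and starts from $u=v=\alpha\mathbf 1$.

We use the following result from that work (Proposition 4 and Appendix C.9). Suppose that $\gamma>0$, that $Xb=y$ is solvable, and that $X$ is injective on $\ker D$. Then the image produced by gradient flow converges to
$$b_\alpha=\arg\min_{Xb=y}J_{\psi_\alpha}(b),\qquad \psi_\alpha(x)=\frac14\int_0^{|x|}\operatorname{arsinh}\Big(\frac{t}{2\alpha^2}\Big)\,dt. \tag{1}$$
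As $\alpha\downarrow0$, all accumulation points minimize $\|Db\|_1$ subject to $Xb=y$. We write $b_0$ for any such minimizer.

The integrand in (1) is concave and vanishes at zero, so $\psi_\alpha\in\mathcal C$. The two conditions on $X$ hold almost surely for a Gaussian design with $m^d\le n\le p$.

## 4 Theoretical Guarantees

All limits are taken as $q\to\infty$ and $n\to\infty$, with $d$ and $k$ fixed.

**Assumption 1 (Design and noise).** The rows of $X$ are independent $N(0,I_p/p)$ vectors. The noise is independent of $X$, and $\|\varepsilon\|_2^2/n\to\sigma^2>0$ in probability.

**Assumption 2 (True image).** The image $b^\star$ is deterministic. Viewed as a voxelwise constant function on $[0,1]^d$, it converges in $L^2$ to some function $f$.

**Assumption 3 (Sample size).** $n=o(p)$ and $\max\{1,q^{d-2m}\}\log^3q=o(n)$.

Assumption 1 covers the simulation model of Anonymous (2026). Assumption 2 allows jumps along arbitrary boundaries and does not require bounded variation.

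### 4.1 An equation between training and test error

**Theorem 1 (Train–test law).** *Under Assumptions 1–3,*
$$\sup_{\psi\in\mathcal C}\ \sup_b\ \Big|\kappa\,\mathrm{Test}(b)+(1-\kappa)\sqrt{\mathrm{Train}(b)\,\mathrm{Test}(b)}-\sigma^2\Big|\longrightarrow0 \tag{2}$$
*in probability. The inner supremum runs over all $\psi$-efficient $b$ with $\mathrm{Train}(b)\le\sigma^2$.*

Once an efficient fit reaches the noise level, its limiting test error is determined by its training error and by $d/m$. The shape of the penalty does not enter. Since (2) is uniform, the penalty and its weight may depend on the data.

### 4.2 The cost of not stopping

Setting the training error to zero in (2) and using (1) gives the following.

**Corollary 2 (Risk at convergence).** *Under Assumptions 1–3, for any positive consistency weight,*
$$\sup_{\alpha\ge0}\ \Big|\mathcal R(b_\alpha)-\sigma^2\Big(\frac{2(k+1)}{d}-1\Big)_+\Big|\longrightarrow0\quad\text{in probability}.$$

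Table 1: Limit of $\mathcal R(b_\alpha)/\sigma^2$ under Assumptions 1–3.

| | $k=0$ | $k=1$ | $k=2$ |
|---|---|---|---|
| $d=1$ | 1 | 3 | 5 |
| $d=2$ | 0 | 1 | 2 |
| $d=3$ | 0 | 1/3 | 1 |

**The effect of $k$.** For two- and three-dimensional images, the first-difference flow is consistent without a stopping rule. Every higher order is inconsistent at convergence, and tuning $\alpha$ by validation does not help. The failure is caused by interpolation: by (2), efficient fits with training error $\sigma^2$ are consistent for every $d$ and $k$.

### 4.3 A scaling law for local widths

For $\phi\in\mathcal C$ with $\phi(1)=1$ and $s>0$, define the **variation ball**
$$K(\phi,s)=\Big\{b:\sum_e\phi\big((Db)_e/s\big)\le p\Big\}.$$
Every positive sublevel set of $J_\psi$ has this form, with $\phi=\psi(s\,\cdot)/\psi(s)$. So does every dilate of a variation ball. For $g\sim N(0,I_p)$, put
$$W(K,r)=p^{-1/2}\,\mathbb E\sup\{\langle g,b\rangle:\ b\in K,\ \|b\|_2\le r\sqrt p\}.$$

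**Theorem 3 (Width scaling).** *Let $n\to\infty$ and $n=o(p)$. Let $K=K_n$ be any sequence of variation balls with $W(K,1)/\sqrt n\to a\in(0,\infty)$. Then $W(K,r)/\sqrt n\to ar^\beta$ for every fixed $r>0$.*

This explains why the penalty drops out of (2). Gaussian comparison shows that the ball begins to contain interpolants when the curve $ar^\beta$ touches $\sqrt{\sigma^2+r^2}$. The penalty affects only which sublevel set has a given $a$. The contact always occurs at $r^2=\sigma^2\beta/(1-\beta)$.

### 4.4 The sample-size window

When $d\ge2m$, Assumption 3 is necessary for consistency, up to logarithmic factors.

**Proposition 4 (Outside the window).** *Suppose Assumptions 1–2 hold and $n\le p$.*

*(a) Every interpolant satisfies $\mathcal R(b)\ge(\sigma^2/4-o_P(1))\,n/p$.*

*(b) Suppose that $d>2m$ and $n=o(q^{d-2m})$, or that $d=2m$ and $n=o(\log q)$. Suppose also that $f$ is not a polynomial of degree at most $k$ in each coordinate. Then there is $c>0$ such that $\mathbb P\{\mathcal R(b_\alpha)\ge c\}\to1$ for every deterministic sequence $\alpha=\alpha_n\ge0$.*

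## 5 Discussion

Under Assumptions 1–3, the ratio $d/m$ decides whether the implicit bias alone gives a consistent estimate, and it fixes the cost when it does not. The results give no convergence rate, so the initialization may still matter in finite samples. They concern the limit of gradient flow with $\gamma>0$. Intermediate iterates and finite-step gradient descent need not be efficient, and we do not claim (2) for them. For predictors with spectral density decaying like $|\omega|^{-2\nu}$, scaling suggests replacing $m$ by $m+\nu$ in the prediction risk. We leave this as a conjecture.

## A Supplementary Theoretical Results

Constants $c,C>0$ may depend on $d$, $m$, and other quantities held fixed, such as $a,r,t$. They never depend on $n,q,\phi,s$.

Convexity and the growth condition give, for $\phi\in\mathcal C$ with $\phi(1)=1$,
$$\min\{|x|,x^2\}\le\phi(x)\le\max\{|x|,x^2\}. \tag{3}$$
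In particular $|x|-1\le\phi(x)\le|x|+x^2$, so
$$\{b:\|Db\|_2^2\le ps^2/(4d)\}\ \subset\ K(\phi,s)\ \subset\ \{b:\|Db\|_1\le(d+1)ps\}. \tag{4}$$
The function $W(K,\cdot)$ is concave and nondecreasing, and $W(\lambda K,r)=\lambda W(K,r/\lambda)$.

### A.1 Local polynomial approximation

This subsection is a discrete form of a classical construction (Birman & Solomyak, 1967). For a product $T$ of integer intervals, let $\Pi_T$ be the orthogonal projection of $\mathbb R^T$ onto polynomials of degree at most $k$ in each coordinate. Let $V_T(b)$ be the sum of $|(Db)_e|$ over stencils contained in $T$. A **box** is such a product whose side lengths differ by a factor of at most 4.

First consider an interval $I$ with $h\ge m$ points. By rescaling and equivalence of norms, polynomials $\pi$ of degree at most $k$ satisfy $\|\Delta^l\pi\|_\infty\le Ch^{-l-1}\|\pi\|_1$. Hence $\Pi_I$ has entries $O(1/h)$ and is bounded on $\ell_1$.

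If $\pi$ agrees with $v$ at the first $m$ points of $I$, repeated summation gives $\|\Delta^l(v-\pi)\|_\infty\le h^{m-1-l}\|\Delta^mv\|_1$ for $0\le l<m$. It follows that
$$\|v-\Pi_Iv\|_1\le Ch^m\|\Delta^mv\|_1,\qquad \|\Delta^lv\|_\infty\le Ch^{m-l-1}\big(\|\Delta^mv\|_1+h^{-m}\|v\|_1\big). \tag{5}$$
On shorter intervals $\Pi_I$ is the identity. Projecting one coordinate at a time and telescoping shows that, if $T$ has longest side $h$,
$$\|b-\Pi_Tb\|_{\ell_1(T)}\le Ch^mV_T(b). \tag{6}$$

Now start from a box with longest side $h$. Repeatedly halve, as evenly as possible, all sides longer than one, until only single voxels remain. This gives nested partitions $\mathcal T_j$ with at most $2^{jd}$ cells, whose sides are comparable to $h_j=2^{-j}h$.

Let $\Pi_j=\bigoplus_{T\in\mathcal T_j}\Pi_T$. For a cell $T\in\mathcal T_j$ before the last level, let $P_T$ be the restriction of $\Pi_{j+1}-\Pi_j$ to $T$. The $P_T$ are mutually orthogonal projections of rank at most $(2m)^d$. The $\ell_1\to\ell_2$ norm of $\Pi_{j+1}$ is $O(h_j^{-d/2})$, so (6) gives
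$$I=\Pi_{j_0}+\sum_{j\ge j_0}\sum_{T\in\mathcal T_j}P_T,\qquad \|P_Tb\|_2\le Ch_j^{m-d/2}V_T(b)\quad(T\in\mathcal T_j). \tag{7}$$

### A.2 The critical Sobolev inequality

**Lemma A.1.** *If $d=2m$, every box $T$ satisfies $\|b-\Pi_Tb\|_{\ell_2(T)}\le CV_T(b)$.*

*Proof.* Theorem 1.3 of Van Schaftingen (2013) states that
$$\|\nabla^{m-1}u\|_{L^{d/(d-1)}}\le C\|A(\partial)u\|_{L^1},\qquad u\in C_c^\infty(\mathbb R^d),$$
for a homogeneous operator of order $m$ whose symbols $A(\xi)$, $\xi\ne0$, are injective and have ranges with trivial common intersection. The symbol $(\xi_1^m,\dots,\xi_d^m)$ has both properties when $d\ge2$. The usual Sobolev embedding then gives $\|u\|_{L^2}\le C\sum_j\|\partial_j^mu\|_{L^1}$.

For finitely supported $v$ on $\mathbb Z^d$, let $u$ be the tensor-product spline of degree $m$ with B-spline coefficients $v$. The derivative formula for B-splines gives $\|\partial_j^mu\|_{L^1}\le\|\Delta_j^mv\|_1$. Their Riesz-basis property gives $\|u\|_{L^2}\ge c\|v\|_2$. After mollification we obtain
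$$\|v\|_2\le C\sum_j\|\Delta_j^mv\|_1. \tag{8}$$

It remains to extend $b$ beyond $T$. We may assume $\Pi_Tb=0$. We may also assume that the sides of $T$ exceed a large constant, since otherwise (6) suffices.

Extend a sequence $v$ on $\{0,\dots,h-1\}$ by the reflection of Hestenes (1941):
$$v(-x)=\sum_{l=1}^mc_lv(lx)\quad(0\le x<h/m),\qquad\text{where }\sum_{l=1}^mc_ll^i=(-1)^i\quad(0\le i<m).$$
Do the same at the right end. An $m$th difference of step $l$ is a bounded combination of nearby $m$th differences of step one. Each stencil that straddles an endpoint gives a fixed, finitely supported functional that annihilates polynomials of degree below $m$, so it too is a bounded combination of $m$th differences. The reflection therefore increases $\|v\|_1$ and $\|\Delta^mv\|_1$ by at most a constant factor.

Multiply by a smooth cutoff at scale $h$ that equals one on the original interval. By the Leibniz rule and (5), the resulting linear extension $\mathcal E$ to $\mathbb Z$ satisfies
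$$\|\mathcal Ev\|_1\le C\|v\|_1,\qquad \|\Delta^m\mathcal Ev\|_1\le C(\|\Delta^mv\|_1+h^{-m}\|v\|_1).$$
Apply $\mathcal E$ in every coordinate, and then use (8) and (6). ∎

### A.3 The size of a ball with given width

**Lemma A.2.** *Let $n\to\infty$, $n=o(p)$, and $K=K(\phi,s)$ with $W(K,1)/\sqrt n\to a\in(0,\infty)$. Put $\ell=s^{-1/m}$ and $N=(q/\ell)^d$. For large $n$, we have $N\le Cn$, so that $\ell\to\infty$. Moreover:*

*(a) if $d<2m$, then $sq^m\ge c\sqrt n$;*

*(b) if $d\ge2m$, then $cn/\log^3q\le ps^2\le Cn$;*

*(c) if $d=2m$, then $ps^2\le Cn/\log(p/n)$.*

*For fixed $a>0$ and large $n$, every $J_\psi$ has a sublevel set with $W(K,1)=a\sqrt n$.*

*Proof.* The rows of $D$ form a subset of the periodic differences, which the Fourier basis diagonalizes. Hence the $i$th smallest eigenvalue of $D^\top D$ is at most $C(i/p)^{2m/d}$. By (4), the set defining $W(K,1)$ contains the ellipsoid $4d\|Db\|_2^2/s^2+\|b\|_2^2\le p$. The squared Gaussian width of an ellipsoid is at least $2/\pi$ times the sum of its squared semiaxes. Therefore
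$$W(K,1)^2\ge c\sum_{i=1}^p\min\{1,s^2(p/i)^{2m/d}\}=c\sum_{i=1}^p\min\{1,(N/i)^{2m/d}\}.$$
Since $n=o(p)$, this gives $N\le Cn$ and $ps^2\le Cn$. If $d=2m$, then $N=ps^2$, and the terms with $i>Cn$ give (c).

Next apply (7) to $\Omega$ with $j_0=0$. Using (4) and $\mathbb E\max_{T\in\mathcal T_j}\|P_Tg\|_2\le C\sqrt{j+1}$, we get
$$W(K,1)\le C+Cs\sqrt p\sum_jh_j^{m-d/2}\sqrt{j+1}. \tag{9}$$
The sum is $O(q^{m-d/2})$ if $d<2m$, and $O(\log^{3/2}q)$ otherwise. This proves the lower bounds on $s$.

Finally, $W(\{J_\psi\le E\},1)$ is concave, and hence continuous, in $E>0$. By (9), its limit at zero is at most $C$. Its limit at infinity is $\mathbb E\|g\|_2\ge\sqrt p/2$. It therefore takes the value $a\sqrt n$. ∎

### A.4 Constraints that hold on average

**Lemma A.3.** *Let $K$ be as in Lemma A.2 and fix $r>0$. Let $(g,b)$ have any joint law with $g\sim N(0,I_p)$ and*
$$\mathbb E\sum_e\phi((Db)_e/s)\le p,\qquad \mathbb E\|b\|_2^2\le r^2p.$$
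*Then $p^{-1/2}\,\mathbb E\langle g,b\rangle\le W(K,r)+o(\sqrt n)$.*

*Proof.* Let $M(u,v;g)$ be the supremum of $p^{-1/2}\langle g,b'\rangle$ subject to $\sum_e\phi((Db')_e/s)\le up$ and $\|b'\|_2^2\le vr^2p$. Its mean $M(u,v)$ is concave and nondecreasing, with $M(0,0)=0$ and $M(1,1)=W(K,r)$.

Fix $\eta>0$. Let $U,V$ be the smallest positive multiples of $\eta$ at which $b$ satisfies the two constraints. Then $\mathbb EU,\mathbb EV\le1+\eta$, and Jensen's inequality gives $\mathbb EM(U,V)\le(1+\eta)W(K,r)$.

The map $g\mapsto M(u,v;g)$ is $r\sqrt v$-Lipschitz. By Gaussian concentration, the variable
$$Z=\sup_{i,j\ge1}\frac{\{M(i\eta,j\eta;g)-M(i\eta,j\eta)\}_+}{r\sqrt{j\eta\log(i+j)}}$$
satisfies $\mathbb P(Z>x)\le\sum_{i,j}(i+j)^{-x^2/2}$, so $\mathbb EZ^4\le C$. Hölder's inequality now gives
$$\mathbb E\{M(U,V;g)-M(U,V)\}\le r(\mathbb EV)^{1/2}(\mathbb EZ^4)^{1/4}\Big\{\mathbb E\log^2\frac{U+V}{\eta}\Big\}^{1/4}\le C_\eta .$$
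Since $W(K,r)=O(\sqrt n)$ and $\eta$ is arbitrary, the claim follows. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 3 when $d<2m$

Lemma A.2 gives $\ell\to\infty$, $q/\ell\to\infty$, and $N=O(n)$. We prove that, for all fixed $r,t>0$,
$$W(K,t^mr)\ge t^{m-d/2}\,W(K,r)-o(\sqrt n). \tag{10}$$
Applying (10) with $(r,t)=(1,\rho^{1/m})$ and with $(r,t)=(\rho,\rho^{-1/m})$ then gives $W(K,\rho)/\sqrt n\to a\rho^\beta$.

Let $b=b(g)$ be a measurable maximizer in the definition of $W(K,r)$.

**Step 1: cutting off the boundary.** Put $H=\sqrt{q\ell}$. Choose $\chi:\mathbb Z^d\to[0,1]$ that vanishes outside $[H,q-H]^d$, equals one on $[2H,q-2H]^d$, and satisfies $|\Delta_j^l\chi|\le CH^{-l}$ for $l\le m$. The Leibniz rule along axis $j$, whose unit vector is $\mathbf e_j$, reads
$$\Delta_j^m(\chi b)(i)=\sum_{l=0}^m\binom ml\,\Delta_j^lb(i)\,\Delta_j^{m-l}\chi(i+l\mathbf e_j).$$
For $l<m$, apply (5) on the $\lceil\ell\rceil$ points that start at $i$ along axis $j$. These points lie in $\Omega$ whenever the stencil meets the support of $\chi$. Write $\mathrm{av}_j$ for the average over them. Since $s=\ell^{-m}$,
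$$|\Delta_j^m(\chi b)|\le|\Delta_j^mb|+C\frac{\ell}{H}\big(\mathrm{av}_j|\Delta_j^mb|+s\,\mathrm{av}_j|b|\big). \tag{11}$$

The gauge $\|w\|_\phi=\inf\{\lambda>0:\sum_e\phi(w_e/\lambda)\le p\}$ is a norm that is monotone in $|w|$, and $K=\{b:\|Db\|_\phi\le s\}$. By Jensen's inequality, averaging does not increase sums of $\phi$. Thus the first average in (11) has gauge at most $s$. Since $\phi(x)\le1+x^2$, the averages of $|b|$ have gauge at most $d(1+r^2)$. Consequently
$$\chi b\in(1+\eta_n)K,\qquad \eta_n=C\ell/H\to0. \tag{12}$$
Extending $\chi b$ by zero to $\mathbb Z^d$ creates no further nonzero differences.

**Step 2: a dilation compatible with differences.** For integers $u,v\ge1$, let $S_{u,v}$ be the density of a sum of independent variables, of which $u$ are uniform on $[0,1]$ and $v$ are uniform on $[0,1/t]$. Define
$$A_{u,v}(i',i)=S_{u,v}(i'/t-i),\qquad i,i'\in\mathbb Z.$$
This matrix is nonnegative. Its rows sum to $1$ because $u\ge1$, and its columns sum to $t$ because $v\ge1$.

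Differentiating $S_{u+1,v+1}$ in two ways gives
$$t\{S_{u+1,v}(x)-S_{u+1,v}(x-1/t)\}=S_{u,v+1}(x)-S_{u,v+1}(x-1).$$
If $\nabla$ denotes the backward difference, this says $t\nabla A_{u+1,v}=A_{u,v+1}\nabla$. Hence
$$t^m\nabla^mA_{m+1,1}=A_{1,m+1}\nabla^m. \tag{13}$$

Let $A=A_{m+1,1}^{\otimes d}$ and $b'=t^mA(\chi b)/(1+\eta_n)$. By (13), every $m$th difference of $b'$ is a convex combination of $m$th differences of $\chi b/(1+\eta_n)$. Each of the latter receives total weight $t^d$. Jensen's inequality and (12) give
$$\sum_j\sum_{i\in\mathbb Z^d}\phi(\Delta_j^mb'(i)/s)\le t^dp,\qquad \|b'\|_2^2\le t^{2m+d}r^2p. \tag{14}$$

Put $Q=\lceil tq\rceil$ and $U=t^{-d/2}A\operatorname{diag}(\chi)$. Jensen's inequality also shows that $U$ is an $\ell_2$ contraction. For large $n$, its range is supported in $\{m+1,\dots,Q-m\}^d$. We regard $U$ as a map into images on $\{1,\dots,Q\}^d$.

With an independent standard Gaussian $g''$, set $g'=Ug+(I-UU^\top)^{1/2}g''$. Then $g'$ is standard Gaussian. Writing $B=I-U^\top U$, so that $0\preceq B\preceq I$, we have
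$$\mathbb E\langle g',b'\rangle=\frac{t^{m+d/2}}{1+\eta_n}\big\{\sqrt p\,W(K,r)-\mathbb E\langle Bg,b\rangle\big\}. \tag{15}$$

**Step 3: the loss in (15) is negligible.** Fix $\delta\in(0,1)$. Use (7) on $\Omega$, with $j_0$ the first level at which $h_{j_0}\le\delta\ell$.

At a level $j\ge j_0$, put $x=\ell/h_j$. There are at most $Nx^d$ cells. The variables $G_T=\|P_TBg\|_2$ have bounded moments of every order, so $\mathbb E[G_T^2\mathbf 1\{G_T>x^{1/4}\}]\le Cx^{-d-1/2}$. On cells with $G_T\le x^{1/4}$ use (7) and (4), and on the others use Cauchy–Schwarz. Since $m-d/2\ge1/2$,
$$p^{-1/2}\,\mathbb E\sum_{T\in\mathcal T_j}G_T\|P_Tb\|_2\le Cx^{1/4}h_j^{m-d/2}s\sqrt p+Cr\sqrt{Nx^{-1/2}}\le Cx^{-1/4}\sqrt N .$$
Sum over $j\ge j_0$, and use $\mathbb E\|\Pi_{j_0}Bg\|_2^2\le\operatorname{tr}(B\Pi_{j_0})$. This gives
$$p^{-1/2}\,|\mathbb E\langle Bg,b\rangle|\le r\sqrt{\operatorname{tr}(B\Pi_{j_0})}+C\delta^{1/4}\sqrt N. \tag{16}$$

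The range of $\Pi_{j_0}$ has an orthonormal basis of $O(\delta^{-d}N)$ vectors $v$, each a polynomial on one cell and zero elsewhere. The trace in (16) is the sum of the numbers $1-\|Uv\|_2^2\in[0,1]$. On all but a fraction $O(H/q)$ of the cells, $\chi$ is identically one. For these cells,
$$1-\|Uv\|_2^2=t^{-d}\sum_{i'}\{A(v^2)-(Av)^2\}(i').$$

Each summand is a variance of $v$ over a set of bounded diameter. Write $h=h_{j_0}$. The variance is $O(h^{-d-2})$ for the $O(h^d)$ sets inside the cell. It is $O(h^{-d})$ for the $O(h^{d-1})$ sets that cross the cell boundary, and zero otherwise. The sum is therefore $O(1/h)=o(1)$.

Thus $\operatorname{tr}(B\Pi_{j_0})=o(N)$ for each fixed $\delta$. Letting $\delta\downarrow0$ in (16) gives $p^{-1/2}\mathbb E\langle Bg,b\rangle=o(\sqrt n)$.

**Step 4: returning to the original grid.** Tile $\mathbb Z^d$ with independent copies of $(g',b')$. Shift the tiling by an independent uniform element of $\{1,\dots,Q\}^d$, and restrict it to $\Omega$. Call the result $(\tilde g,\tilde b)$. Then $\tilde g\sim N(0,I_p)$.

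Differences across tile boundaries vanish, because $b'$ is zero near the boundary of its tile. Since $p/Q^d\le t^{-d}$, stationarity and (14) give
$$\mathbb E\sum_e\phi((D\tilde b)_e/s)\le p,\qquad \mathbb E\|\tilde b\|_2^2\le(t^mr)^2p .$$
Also $\mathbb E\langle\tilde g,\tilde b\rangle=(p/Q^d)\,\mathbb E\langle g',b'\rangle$, and $p/Q^d\to t^{-d}$. Lemma A.3, equation (15), and Step 3 now yield (10). ∎

### B.2 Proof of Theorem 3 when $d\ge2m$

Put $\theta=\sqrt{n/p}$. Let $z=z(g)$ be the Euclidean projection of $g$ onto $\theta K$, and let $F=\mathbb E\|z\|_2^2$.

**Step 1: it suffices to prove $F=o(n)$.** For $b\in K$, the inequality $\langle g-z,\theta b-z\rangle\le0$ gives $\theta\langle g,b\rangle\le\langle g,z\rangle+\theta\|z\|_2\|b\|_2$. Hence
$$\sqrt n\,W(K,r)\le\mathbb E\langle g,z\rangle+r\sqrt{nF}.$$
If $F=o(n)$, then Lemma A.3 applies to $z/\theta$ with any fixed radius $r'>0$. It follows that $W(K,r)\le W(K,r')+o(\sqrt n)$ for all $r,r'>0$. This is the theorem with $\beta=0$.

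**Step 2: an equal-mass covering.** The map $z$ is odd and 1-Lipschitz. The Gaussian Poincaré inequality therefore gives $\mathbb E\langle v,z\rangle^2\le\|v\|_2^2$ for every fixed $v$.

Identify voxels with the unit cubes of $[0,q]^d$, and spread mass $\mathbb Ez_i^2$ uniformly over voxel $i$. This measure has total mass $F$ and density at most one. Let $A_0=\max\{m^d+2,2^d\}$. We may assume $F>A_0$.

Around each point of $[0,q]^d$, take the smallest closed centered cube of mass $A_0$. Its half-side lies in $[1,q]$. The Besicovitch covering theorem selects a subfamily that covers $[0,q]^d$ with multiplicity at most $C$. This subfamily is finite, and its cardinality $I$ satisfies $F\le A_0I$.

Let $T_1,\dots,T_I$ be the sets of voxels that meet the selected cubes. They are boxes. They also have bounded overlap, since a selected cube that meets a voxel contains one of its corners.

The variable $Y_i=\|z-\Pi_{T_i}z\|_{\ell_2(T_i)}$ is 1-Lipschitz in $g$, so its variance is at most one. Moreover $\mathbb EY_i^2\ge A_0-m^d\ge2$. Thus $\mathbb EY_i\ge1$, and
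$$F/A_0\le I\le\sum_{i\le I}\mathbb EY_i. \tag{17}$$

**Step 3: the case $d=2m$.** Combine (17) with Lemma A.1, bounded overlap, (4), and Lemma A.2(c):
$$F\le C\,\mathbb E\|Dz\|_1\le C\theta ps\le\frac{Cn}{\sqrt{\log(p/n)}}=o(n).$$

**Step 4: the case $d>2m$.** Put $w=Dz$. By (4) and Lemma A.2(b), $\|w\|_1\le Cn$. Let $\tilde\phi(x)=\phi(x/(\theta s))$ and $M=p/\tilde\phi(1)$. Applying (3) to $\tilde\phi/\tilde\phi(1)$ gives
$$\sum_e\min\{|w_e|,w_e^2\}\le M. \tag{18}$$

We first show that $M=o(n)$. Let $n'=\lfloor\min\{n,M/(d(m+1)4^m)\}\rfloor$. The indicator $v$ of any $n'$ voxels has at most $d(m+1)n'$ nonzero differences, each of size at most $2^m$. Hence $v/\theta\in K$ and $\|v/\theta\|_2\le\sqrt p$. Choose the voxel with the largest $g_i$ in each of $n'$ disjoint groups of $\lfloor p/n\rfloor$ voxels. Then
$$cn'\sqrt{\log(p/n)}\le\mathbb E\langle g,v\rangle\le\sqrt n\,W(K,1)\le Cn.$$
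So $n'=o(n)$, and therefore $M=o(n)$.

Write $w=w'+w''$, where $w'$ keeps the entries of absolute value above one. By (18), $\|w'\|_1\le M$ and $\|w''\|_2^2\le M$. Applying (7) to the box $T_i$ gives
$$Y_i\le C\sum_jh_j^{m-d/2}\Big\{\sum_{T\in\mathcal T_j}V_T(z)^2\Big\}^{1/2}.$$

Fix $L\ge1$. Since $m-d/2\le-1/2$, the weights $h_j^{m-d/2}$ have bounded sum, and those with $h_j>L$ sum to $O(L^{-1/2})$. At the other levels, each cell contains at most $CL^d$ stencils. With norms restricted to stencils in $T_i$, we obtain
$$Y_i\le CL^{-1/2}\|w\|_{1,T_i}+C\|w'\|_{1,T_i}+C_L\|w''\|_{2,T_i}.$$
By (17), bounded overlap, and Cauchy–Schwarz,
$$I\le CL^{-1/2}n+CM+C_L\sqrt{IM}.$$
Hence $I\le CL^{-1/2}n+C_L'M$. Since $M=o(n)$ and $L$ is arbitrary, $F\le A_0I=o(n)$. ∎

### B.3 Proof of Theorem 1

By independence, we may condition on the noise and treat it as a deterministic sequence with $\|\varepsilon\|_2^2/n\to\sigma^2$. Write $\tau(b)=\sqrt{\mathrm{Train}(b)}$ and, with $0^0=1$,
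$$\Gamma_a(r)=\sqrt{\sigma^2+r^2}-ar^\beta\qquad(r\ge0).$$

We use the following case of the convex Gaussian min–max theorem (Thrampoulidis et al., 2015). Let $\mathcal S\subset\mathbb R^p$ be compact and nonempty. Let $g\in\mathbb R^p$ and $\xi\in\mathbb R^n$ be independent standard Gaussian vectors, and put
$$L=\min_{v\in\mathcal S}\frac{\|\varepsilon-\sqrt pXv\|_2}{\sqrt n},\qquad L'=\min_{v\in\mathcal S}\frac{\big(\big\|\varepsilon+\|v\|_2\,\xi\big\|_2-\langle g,v\rangle\big)_+}{\sqrt n}.$$
Then $\mathbb P(L<x)\le2\mathbb P(L'\le x)$ for every $x$. If $\mathcal S$ is convex, also $\mathbb P(L>x)\le2\mathbb P(L'\ge x)$. We apply this with $v=(b-b^\star)/\sqrt p$, so that $\|v\|_2^2=\mathcal R(b)$.

**Lemma B.1 (Training error in a variation ball).** *Suppose Assumptions 1–3 hold and $K$ is a deterministic sequence of variation balls with $W(K,1)/\sqrt n\to a\in(0,\infty)$. Fix $\delta>0$ and a nonempty closed set $S\subset[0,\infty)$. There is $c>0$ such that, for large $n$, with probability at least $1-e^{-cn}$:*

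*(i) some $b\in K$ has $\tau(b)\le(\inf\Gamma_a+\delta)_+$;*

*(ii) every $b\in K$ with $\sqrt{\mathcal R(b)}\in S$ has $\tau(b)\ge\inf_S\Gamma_a-\delta$.*

*Proof.* Lemma A.2 and Assumption 3 give $sq^m\to\infty$. The grid samples of a fixed smooth function have $m$th differences of size $O(q^{-m})=o(s)$. Approximate $f$ in $L^2$ by smooth functions, and use (4) and a diagonal argument. This gives $\delta_n\to0$ and deterministic images $\bar b\in\delta_nK$ with $\|b^\star-\bar b\|_2\le\delta_n\sqrt p$.

Define
$$G(r)=n^{-1/2}\sup\{\langle g,v\rangle:\ b^\star+\sqrt p\,v\in K,\ \|v\|_2\le r\}.$$
Gaussian width is translation invariant, and $K$ is convex and symmetric. For $r>\delta_n$ this gives
$$W((1-\delta_n)K,r-\delta_n)\le\sqrt n\,\mathbb EG(r)\le W((1+\delta_n)K,r+\delta_n).$$
By Theorem 3, $\mathbb EG(r)\to ar^\beta$ for every $r>0$.

Fix $\eta>0$. We claim that, with probability $1-e^{-cn}$, for all $r\ge0$,
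$$\Big|\frac{\|\varepsilon+r\xi\|_2}{\sqrt{n(\sigma^2+r^2)}}-1\Big|\le\eta,\qquad G(r)\le ar^\beta+\eta(1+r). \tag{19}$$
The first bound follows from concentration of $\|\xi\|_2^2$ and $\langle\varepsilon,\xi\rangle$. For the second, $G(r)$ is $r/\sqrt n$-Lipschitz in $g$, so it concentrates exponentially at any finite set of positive radii. Monotonicity extends the upper bound to any bounded interval $[0,R]$. Beyond $R$, concavity bounds the slope by $\{G(R)-G(1)\}/(R-1)$. This is at most $\eta$ for large $R$, because $\beta<1$.

For (ii), note that $\Gamma_a(r)/r\to1$ as $r\to\infty$. For small $\eta$, (19) therefore implies that the objective of $L'$ exceeds $\inf_S\Gamma_a-\delta/2$ at every $v$ with $b^\star+\sqrt p\,v\in K$ and $\|v\|_2\in S$. Apply the first comparison inequality to compact truncations of this set. The probability bound does not depend on the truncation, so it passes to their increasing union.

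For (i), choose $r_0>0$ with $\Gamma_a(r_0)\le\inf\Gamma_a+\delta/2$. Let $\mathcal S$ be the convex set defining $G(r_0)$, and evaluate the objective of $L'$ at a maximizer of $\langle g,v\rangle$. For small $\eta$, this shows $L'\le x_0:=(\inf\Gamma_a+\delta)_+$ with probability $1-e^{-cn}$. Apply the second comparison inequality at $x>x_0$, and let $x\downarrow x_0$. ∎

**Step 1: the point of contact.** For $\tau\in[0,\sigma]$, let $r_\tau\ge0$ be the unique solution of
$$\kappa(\sigma^2+r^2)+\beta\tau\sqrt{\sigma^2+r^2}-\sigma^2=0. \tag{20}$$
It is continuous in $\tau$. The derivative of $r\mapsto(\sqrt{\sigma^2+r^2}-\tau)/r^\beta$ on $(0,\infty)$ has the sign of the left side of (20). Let $a_\tau$ be the infimum of this function. Then $\Gamma_{a_\tau}(r)>\tau$ for all $r\ne r_\tau$, whereas $\inf\Gamma_a<\tau$ for all $a>a_\tau$.

Fix $\tau$ and $\epsilon>0$, and put $S=\{r\ge0:|r-r_\tau|\ge\epsilon\}$. By continuity and the growth of $\Gamma_a$, we can choose $a>a_\tau$, $\lambda>1$, and $\delta\in(0,\epsilon)$ such that $a_\pm=a\lambda^{\pm\kappa}$ satisfy
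$$\inf\Gamma_{a_-}<\tau-2\delta,\qquad \inf_S\Gamma_{a_+}>\tau+2\delta. \tag{21}$$

**Step 2: a net of penalties.** Let $\mathcal K$ be the family of all variation balls with $W(K,1)=a\sqrt n$. We construct $\mathcal N\subset\mathcal K$ with $|\mathcal N|\le p^C$ such that every $K\in\mathcal K$ satisfies
$$\lambda^{-1}K'\subset K\subset\lambda K'\quad\text{for some }K'\in\mathcal N. \tag{22}$$

By Lemma A.2, for large $n$ all members of $\mathcal K$ have $q^{-m}\le s\le1$. Choose $\eta\in(0,1)$ with $e^\eta+d\eta\le\lambda$. On $x\in[\eta q^{-m},p]$, the function $\log\phi(x/s)$ is 2-Lipschitz in $\log x$. Its values, and the length of this interval in $\log x$, are $O(\log p)$. These functions therefore admit a uniform $\eta$-net of size $p^C$. Let $\mathcal N$ consist of the corresponding balls.

Let $K'=K(\phi',s')$ be the net element assigned to $K$, and let $b\in K$. By (3), every difference of $b$ has size at most $ps\le p$. Differences below $\eta q^{-m}$ contribute at most $\eta$ each to the sum defining $K'$. Thus
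$$\sum_e\phi'((Db)_e/s')\le(e^\eta+d\eta)p\le\lambda p,$$
and convexity gives $b\in\lambda K'$. The same argument with $K$ and $K'$ exchanged proves (22).

**Step 3: locating all efficient fits.** By Theorem 3, $W(\lambda^{\pm1}K',1)/\sqrt n\to a_\pm$ along every sequence $K'\in\mathcal N$. Apply Lemma B.1(i) to $\lambda^{-1}K'$ and Lemma B.1(ii) to $\lambda K'$. Taking the worst $K'$ for each $n$ bounds all failure probabilities by $e^{-cn}$. Assumption 3 gives $p^Ce^{-cn}\to0$. With probability tending to one, both conclusions therefore hold for all $K'\in\mathcal N$.

On this event, let $\psi\in\mathcal C$, and let $b$ be $\psi$-efficient with $|\tau(b)-\tau|<\delta$. By Lemma A.2, $J_\psi$ has a sublevel set $K\in\mathcal K$. Take $K'$ as in (22).

By (i) and (21), $K$ contains an image whose root training error is at most $(\tau-\delta)_+\le\tau(b)$. Efficiency forces $b\in K\subset\lambda K'$. Since $\tau(b)<\tau+\delta$, (ii) and (21) give $|\sqrt{\mathcal R(b)}-r_\tau|<\epsilon$.

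Finitely many of the intervals $(\tau-\delta,\tau+\delta)$ cover $[0,\sigma]$. Since $\epsilon$ is arbitrary and $r_\tau$ is uniformly continuous,
$$\sup_{\psi,b}\big|\sqrt{\mathcal R(b)}-r_{\tau(b)}\big|\to0\quad\text{in probability},$$
with the supremum as in Theorem 1. Substituting into (20) proves (2). ∎

### B.4 Proof of Proposition 4

For (a), an interpolant satisfies $\|\varepsilon\|_2\le\|\sqrt pX\|_{\mathrm{op}}\sqrt{\mathcal R(b)}$. The claim follows from $\|\sqrt pX\|_{\mathrm{op}}\le(2+o_P(1))\sqrt p$.

For (b), put $r_0=\|f\|_{L^2}+2$ and fix $a>\sqrt{\sigma^2+r_0^2}$. Let $K=K(\phi,s)$ be a sublevel set of the penalty defining $b_\alpha$, with $W(K,1)=a\sqrt n$. For large $n$, the convex set
$$\mathcal S=\{(b-b^\star)/\sqrt p:\ b\in K,\ \|b\|_2\le\sqrt p\}$$
lies in the ball of radius $r_0$ and has Gaussian width $a\sqrt n$. As in the proof of Lemma B.1(i), $L'=0$ with probability tending to one, and hence so does $L$. On that event $K$ contains an interpolant, so $b_\alpha\in K$.

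Under either sample-size condition, Lemma A.2(b)–(c) gives $sq^m\to0$. By (4) and (6),
$$p^{-1}\|b_\alpha-\Pi_\Omega b_\alpha\|_1\le Csq^m\to0.$$
Since $\Pi_\Omega$ is bounded on $\ell_1$,
$$p^{-1}\|b^\star-\Pi_\Omega b^\star\|_1\le Cp^{-1}\|b^\star-b_\alpha\|_1+o(1)\le C\sqrt{\mathcal R(b_\alpha)}+o(1).$$
The left side converges to the $L^1$ distance between $f$ and its orthogonal projection onto polynomials of degree at most $k$ in each coordinate. That distance is positive. ∎
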